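\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\hull}[1]{\langle #1\rangle}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Learning Rankings up to Hamming Error]{Learning Rankings up to Hamming Error: Exposure and Memory in Model Spaces of Bounded Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The universal memory architecture (UMA) of Guralnik and Koditschek learns the convex hull of the most plausible worlds of a ranking. For $n$ Boolean queries, their bounds on the number of observations, the memory and the time per observation are all quadratic in $n$. We extend their guarantee to all rank levels and to any Hamming tolerance, with costs governed by an upper bound $d$ on the dimension of the model space.

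At tolerance $\eps n$, a teacher needs only $O(d^2/\eps^2)$ observations, however large $n$ is. This is optimal up to an absolute constant for $2\le d\le n$ and $1/n\le\eps\le1/4$. With probability $1-\delta$, after $O((\min\{d/\eps^2,n/\eps\}+\log(1/\delta))/\eta)$ independent samples, all but an $\eta$ fraction of future observations lie within $\eps n$ of the learned level of their own rank. Given $d$, a deterministic algorithm maintains all levels of an arbitrary observation sequence to within $\eps n$. It uses $O(n\log(d/\eps))$ bits plus $\poly(d/\eps)$ words, and time $O(n)+\poly(d/\eps)$ per update or inference. For small $\eps$ and large $n$, this memory is optimal among deterministic algorithms, up to an absolute constant.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Motivation.}
An agent with $n$ Boolean queries cannot afford to store a plausibility rank for each of the $2^n$ worlds. The universal memory architecture (UMA) of Guralnik and Koditschek~\cite{GK} stores one weight for each pair of literals: the least rank at which the two have been observed together. This table, the \emph{qualitative snapshot}, determines a system of default implications whose models form a median graph.

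Their main result on these snapshots \cite[Proposition~4.16]{GK} identifies what is learned. The worlds that the fully trained snapshot ranks lowest form the convex hull, in that median graph, of the true minima of the ranking. Full training is guaranteed after $2n(n+1)$ suitably chosen observations, and the table costs quadratic space and quadratic time per observation. Guralnik and Koditschek ask how far the exposure can be reduced in a PAC formulation \cite[Section~4.1.3]{GK}.

These costs do not reflect the geometry of the system being observed. Suppose the queries are thresholds on a few physical quantities. Doubling the resolution of the sensors then quadruples each cost, although the model space is only being subdivided. We show that, once a small fraction of the queries may be answered incorrectly, the costs are controlled by the \emph{dimension} of the model space.

\subsection{Contributions: Costs Governed by Dimension.}
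Let $d$ bound the dimension of the median hull of the possible worlds. The choice $d=n$ is always admissible. We approximate the sublevel sets of the fully trained snapshot from the inside, within Hamming distance $k$, at all ranks simultaneously. The guarantee of~\cite{GK} is the case $k=0$ at the lowest rank.

\paragraph{Exposure with a teacher.}
At most $8(dn/(d+k))^2$ observations suffice (Theorem~\ref{thm:teach}). This is optimal up to an absolute constant for all $2\le d\le n$ and $0\le k\le n/4$ (Proposition~\ref{prop:teachlow}). For $k=\lfloor\eps n\rfloor$ the bound is at most $8d^2/\eps^2$. For $k=0$ and unrestricted dimension, the exact worst-case number is $1+n+\binom n2$.

\paragraph{Exposure by sampling.}
With probability $1-\delta$, the unmodified update rule of~\cite{GK} needs only
\[
O\!\left(\frac1\eta\left(\frac{dn^2}{(k+1)(k+1+d)}+\log\frac1\delta\right)\right)
\]
independent samples to bring all but an $\eta$ fraction of observations within distance $k$ of the learned level of their own rank (Theorem~\ref{thm:pac}). For $k=\lfloor\eps n\rfloor$ and fixed $\eps,\eta,\delta$, this is $O(d)$, and hence at most linear in $n$ for \emph{every} ranking. For $d\ge2$, $\eta\le1/8$ and $\delta=1/3$, we prove a matching lower bound against arbitrary learners, provided $n/(k+1)$ is at least a large constant times a fixed positive power of $\min\{d,k+1\}$ (Proposition~\ref{prop:paclow}).

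\paragraph{Time and memory.}
The snapshot can be updated \emph{exactly} in time $O(d(n+e))$, where $e$ is the number of weights that change (Proposition~\ref{prop:update}). At tolerance $\eps n$ and with $d$ known, memory, update time and inference time all become linear in $n$ for fixed $d$ and $\eps$ (Theorem~\ref{thm:stream}). The algorithm is deterministic, and its guarantee does not depend on the order of the observations, their number, or the number of ranks. Its leading memory term $n\log(d/\eps)$ is necessary for deterministic algorithms when $\eps$ is small and $n$ is large (Proposition~\ref{prop:memlow}).

\subsection{Related Work.}
UMA was developed in~\cite{GK15,GK}. We know of no later improvement of the bounds above for its qualitative snapshots. Liberatore~\cite{Lib} compares the sizes of exact representations of epistemic states under iterated revision, whereas our concern is approximation in the metric of the model space.

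A single level of a snapshot is the tightest 2-CNF description of the observations at or below that rank. Equivalently, it is their closure under the median operation~\cite{BP,DP}. For one level and $k=0$, the snapshot is therefore Valiant's learner for 2-CNF~\cite{Val}, and the quadratic order of its sample complexity is classical. To obtain high-probability bounds we use the stable compression argument of Bousquet, Hanneke, Moran and Zhivotovskiy~\cite{BHMZ}.

In geometric group theory, Bowditch~\cite{Bow} and Fioravanti~\cite{Fio} showed that approximately median-closed sets in finite-dimensional cube complexes stay close to the subalgebras they generate. Fioravanti, Levcovitz and Sageev~\cite{FLS} study subalgebras through the quadrants they miss and through grids of hyperplanes. Our use of chains of half-spaces follows this literature. What we need in addition are estimates in terms of the \emph{number} of missed quadrants, with the right dependence on dimension. Comparing distance with violated pairs is also a standard theme in monotonicity testing~\cite{FLN}.

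Two further ingredients are borrowed. Our data structure uses Lomonosov's counting argument for cross-free families, as presented in~\cite{KPT}. Sharper counts are now known~\cite{Tom}, but we do not need them. Our sampling lower bound uses the dense unions of induced matchings constructed by Alon, Moitra and Sudakov~\cite{AMS}.

\subsection{Structure of this Paper.}
Section~\ref{sec:models} describes the levels of a snapshot and states two geometric estimates. Section~\ref{sec:exposure} applies them to exposure, and Section~\ref{sec:maint} treats time and memory. Section~\ref{sec:disc} discusses limitations. The proofs are in the appendices.

\section{Model Spaces and Their Dimension.}\label{sec:models}

\subsection{Cells, Coherence and Hulls.}
Fix $n\ge1$ queries and their $2n$ literals, and write $a^*$ for the complement of the literal $a$. A \emph{world} is a set containing exactly one literal from each complementary pair. We also regard worlds as vectors in $\{0,1\}^n$. The Hamming distance is $\Delta(u,v)=|u\smallsetminus v|$, and $N_k(Y)$ is the set of worlds within distance $k$ of some member of $Y$.

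\begin{definition}[cells, hull]
A \emph{cell} is a set $\{a,b\}$ of literals with $b\ne a^*$, where $a=b$ is allowed. A set $F$ of worlds \emph{witnesses} a cell if some member of $F$ contains it. A set of literals is \emph{$F$-coherent} if any two of its members, not necessarily distinct, lie in a common world of $F$. The \emph{hull} $\hull F$ is the set of $F$-coherent worlds. For a world $u$, let $\miss(u;F)$ be the number of cells contained in $u$ that $F$ does not witness.
\end{definition}

There are $2n^2$ cells, and each world contains $n(n+1)/2$ of them. The sets $F\subseteq\hull F$ witness the same cells, and $\hull\varnothing=\varnothing$. The hull is the closure of $F$ under coordinatewise majority of three worlds~\cite{BP}, but our proofs use only the definition above.

Write $a\le_F b$ if every world of $F$ that contains $a$ also contains $b$. This is a preorder. Each $v\in\hull F$ is \emph{forward-closed}: if $a\in v$ and $a\le_F b$, then $b\in v$, since otherwise $F$ would witness $\{a,b^*\}$.

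\begin{definition}[dimension]
Literals $a,b$ of different queries are \emph{transverse} over $F$ if $F$ witnesses all of $\{a,b\}$, $\{a,b^*\}$, $\{a^*,b\}$ and $\{a^*,b^*\}$. We let $\dim F$ be the largest size of a set of pairwise transverse literals.
\end{definition}

Dimension is monotone in $F$, and $1\le\dim F=\dim\hull F\le n$. For $|F|\ge2$ it is the dimension of the cube complex dual to the implications valid on $F$; see \cite[Appendix~A]{GK}.

\begin{example}[threshold sensors]
If each query is a threshold on one of $d$ real quantities, the dimension is at most $d$, because two thresholds on the same quantity are never transverse. The learner need not know which query measures which quantity. The interval with GPS sensors in~\cite{GK} has dimension $1$, and at most $2$ after delayed copies of its queries are added.
\end{example}

\begin{example}[block worlds]\label{ex:block}
Take disjoint sets of coordinates, called \emph{blocks}, and distribute them among $d$ \emph{groups}. A \emph{block world} is a vector whose support is a union of blocks, at most one from each group. The block worlds are defined by excluding cells, so they form their own hull. Their dimension is at most $d$, since two coordinates in one group are either always equal or never both $1$.
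\end{example}

\subsection{Qualitative Snapshots.}
A \emph{ranking} $\kappa$ assigns to each world a value in $\{0,1,\dots,\infty\}$. The set $W=\{u:\kappa(u)<\infty\}$ of \emph{possible worlds} is assumed non-empty. An observation is a possible world together with its rank. For $S\subseteq W$ and finite $r$, put
\[
S_r=\{x\in S:\kappa(x)\le r\}.
\]
After the worlds of $S$ have been observed, the snapshot of~\cite{GK} holds the weights
\[
w_{ab}=\min\{\kappa(x):x\in S,\ a,b\in x\},\qquad w_a=w_{aa},
\]
where $\min\varnothing=\infty$. It assigns to a world $u$ the rank $\widehat w(u)=\max_{a,b\in u}w_{ab}$. Hence
\[
\{u:\widehat w(u)\le r\}=\hull{S_r}.
\]
We call $\hull{S_r}$ the \emph{learned level} of rank $r$. The levels of the fully trained snapshot are the sets $\hull{W_r}$.

The \emph{derived relation} $G$ of~\cite{GK} contains the implication $a\to b$, for $b\notin\{a,a^*\}$, when $w_{ab^*}=\infty$ or $w_{ab^*}>\max\{w_{ab},w_{a^*b^*}\}$. It also declares $a$ false when $w_a=\infty$. Its model space $G^\circ$ consists of the worlds satisfying these conditions. The following short observation relates the learned levels to $G^\circ$.

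\begin{proposition}\label{prop:levels}
Let $S\subseteq W$ be non-empty, with least rank $r_0$. For finite $r\ge r_0$, put $M_r=\{a:w_{a^*}>r\}$. Then
\[
\hull{S_r}\cap G^\circ=\{u\in G^\circ:M_r\subseteq u\},
\]
which is convex in $G^\circ$. Moreover, $\hull{S_{r_0}}$ lies in $G^\circ$ and is the convex hull of $S_{r_0}$ there.
\end{proposition}
\begin{proof}See Appendix~\ref{pf:levels}.\end{proof}

For $S=W$, the last assertion is that of \cite[Proposition~4.16]{GK}. Thus approximating every $\hull{W_r}$ by $\hull{S_r}$ includes approximating the convex hull of the true minima by the learned one.

\subsection{From Missing Cells to Distance.}
A snapshot can count the cells that it has not witnessed. Two estimates convert this count into a distance. The first concerns a single world.

\begin{lemma}[error bound]\label{lem:error}
Let $F\ne\varnothing$ have dimension at most $d$, and let the world $u$ be at distance $s$ from $\hull F$. Then
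\[
\miss(u;F)\ge\frac{s(s+d)}{2d}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf:error}.\end{proof}

The bound is sharp. Take $d$ groups of $j+1$ singleton blocks covering all coordinates, let $F$ be the set of block worlds, and let $u$ be the all-ones vector. Then $s=dj$ and $\miss(u;F)=d\binom{j+1}2$.

The second estimate controls a whole hull, including worlds that never occur as observations.

\begin{lemma}[stability of hulls]\label{lem:stable}
Let $\varnothing\ne S\subseteq F$ with $\dim F\le d$, and let $j\ge1$ be an integer. If $\miss(x;S)<j(j+1)/2$ for every $x\in F$, then
\[
\hull F\subseteq N_{d(j-1)}(\hull S).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf:stable}.\end{proof}

\section{Exposure Bounds for Qualitative Snapshots.}\label{sec:exposure}
In this section $d\ge1$ and $0\le k<n$ are integers, and
\[
Q=8\left(\frac{dn}{d+k}\right)^2,\qquad P=\frac{4dn^2}{(k+1)(k+1+d)}.
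\]
For $k=\lfloor\eps n\rfloor$ we have $Q\le8d^2/\eps^2$ and $P\le4\min\{d/\eps^2,n/\eps\}$.

\subsection{Learning from a Teacher.}

\begin{theorem}\label{thm:teach}
For every ranking with $\dim W\le d$ there is a set $S\subseteq W$ of at most $Q$ worlds such that
\begin{equation}\label{eq:approx}
\hull{S_r}\subseteq\hull{W_r}\subseteq N_k(\hull{S_r})\qquad\text{for every finite }r.
\end{equation}
For $k=0$ one can take $|S|\le1+n+\binom n2$.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:teach}.\end{proof}

Further observations only enlarge the learned levels, so \eqref{eq:approx} persists once it holds. Both bounds are best possible, the first up to a constant even for rankings with a single finite value.

\begin{proposition}\label{prop:teachlow}
If $2\le d\le n$ and $0\le k\le n/4$, there is a ranking with values in $\{0,\infty\}$ and $\dim W\le d$ for which \eqref{eq:approx} forces
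\[
|S|\ge\frac1{144}\left(\frac{dn}{d+k}\right)^2.
\]
With no restriction on dimension, there is a ranking for which \eqref{eq:approx} with $k=0$ forces $|S|\ge1+n+\binom n2$.
\end{proposition}
\begin{proof}See Appendix~\ref{pf:teachlow}.\end{proof}

\subsection{Learning from Random Samples.}
Sampling may miss rare worlds, so a guarantee must allow an exceptional set of small probability.

\begin{theorem}\label{thm:pac}
Let $\kappa$ be a ranking with $\dim W\le d$, let $\mu$ be any distribution on $W$, and let $\eta,\delta\in(0,1)$. Let $S$ be the set of worlds seen in $m$ independent samples from $\mu$.
\begin{enumerate}
\item[(a)] If $m\ge(5P+2\ln(1/\delta))/\eta$, then with probability at least $1-\delta$,
\[
\mu\{x\in W:x\notin N_k(\hull{S_{\kappa(x)}})\}\le\eta.
\]
\item[(b)] If $m\ge(5Q+2\ln(1/\delta))/\eta$, then with probability at least $1-\delta$ there is a set $V$ with $S\subseteq V\subseteq W$ and $\mu(V)\ge1-\eta$ such that
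\[
\hull{S_r}\subseteq\hull{V_r}\subseteq N_k(\hull{S_r})\qquad\text{for every finite }r.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:pac}.\end{proof}

The learner does not need to know $d$ or $k$. When $\kappa$ vanishes on $W$, part (a) shows that $Y=\hull S$ satisfies
\begin{equation}\label{eq:task}
Y\subseteq N_k(\hull W)\qquad\text{and}\qquad\mu(N_k(Y))\ge1-\eta.
\end{equation}
Over a wide range of parameters, no other method achieves \eqref{eq:task} with substantially fewer samples.

\begin{proposition}\label{prop:paclow}
For every $\gamma\in(0,1]$ there are constants $C,c>0$ with the following property. Suppose $d\ge2$, $0<\eta\le1/8$ and
\[
n\ge C(k+1)\min\{d,k+1\}^\gamma.
\]
Suppose a possibly randomized learner, given $m$ independent samples from $\mu$, outputs a set $Y$ satisfying \eqref{eq:task} with probability at least $2/3$, for every $W$ of dimension at most $d$ and every $\mu$ on $W$. Then $m\ge cP/\eta$.
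\end{proposition}
\begin{proof}See Appendix~\ref{pf:paclow}.\end{proof}

\section{Maintaining a Snapshot.}\label{sec:maint}
We use the word RAM model, in which a word holds $O(\log(n+1))$ bits or one rank.

\subsection{Exact Updates.}
Low dimension reduces the update time even when no error is allowed.

\begin{proposition}\label{prop:update}
Suppose $\dim W\le d$. After $O(n^2)$ initialization, the weights can be maintained exactly in $O(n^2)$ words, so that an observation changing $e$ weights is processed in time $O(d(n+e))$. For independent, identically distributed observations, the expected time for the $t$-th update is $O(dn+dn^2/t)$.
\end{proposition}
\begin{proof}See Appendix~\ref{pf:update}.\end{proof}

\begin{remark}\label{rem:exact}
Exact representation requires quadratic memory already for $d=2$. Take two groups of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ singleton blocks. Let $W$ consist of the zero vector and any set of block worlds with two blocks. Such a world lies in $\hull W$ only if it lies in $W$. This gives $2^{\lfloor n^2/4\rfloor}$ different hulls.
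\end{remark}

\subsection{Approximate Snapshots in Linear Memory.}
The teacher of Theorem~\ref{thm:teach} examines worlds in order of increasing rank. An agent has no such control, and keeping every observation that is novel at its own rank may cost memory for each rank separately. Our algorithm first rounds each observation into a coarse hull that is learned \emph{without regard to rank}. It then keeps one best observation for each cell of that hull. Since a rounding is never revised, errors do not accumulate.

\begin{theorem}\label{thm:stream}
There is a deterministic algorithm which, given $d\ge1$ and $\eps\in(0,1/2]$, processes any sequence of observations of a ranking with $\dim W\le d$ as follows. At every time it holds a subset $S$ of the set $F$ of worlds observed so far, with their ranks, such that
\[
\hull{S_r}\subseteq\hull{F_r}\subseteq N_{\eps n}(\hull{S_r})\qquad\text{for every finite }r.
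\]
It uses $O(n\log(d/\eps))$ bits plus $\poly(d/\eps)$ words, and worst-case time $O(n)+\poly(d/\eps)$ per observation. Within the same bounds it can compute, for the snapshot of $S$, the rank $\widehat w(u)$ of any world, any set $M_r$, and the forward closure of any set of literals in the derived relation.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:stream}.\end{proof}

The coherent projection and propagation operations of~\cite{GK} are Boolean combinations of forward closures and their complements. For the snapshot of $S$ they therefore also take time $O(n)+\poly(d/\eps)$.

\begin{proposition}\label{prop:memlow}
There is an absolute constant $\eps_0>0$ such that the following holds for $d\ge1$, $0<\eps\le\eps_0$ and $n\ge n_0(d,\eps)$. Suppose that whenever a deterministic algorithm has read a set $W$ of dimension at most $d$, with all ranks zero, its memory determines a set within Hausdorff distance $\eps n$ of $\hull W$. Then it needs at least $\frac12n\log_2(d/\eps)$ bits.
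\end{proposition}
\begin{proof}See Appendix~\ref{pf:memlow}.\end{proof}

\section{Discussion.}\label{sec:disc}
At a fixed relative tolerance and a fixed dimension, the exposure needed by a qualitative snapshot is bounded independently of the number of queries, and time and memory are linear in that number. By Proposition~\ref{prop:teachlow} and Remark~\ref{rem:exact}, the savings in exposure and memory are impossible at tolerance zero, even in dimension two.

\paragraph{Limitations.}
The polynomial in Theorem~\ref{thm:stream} has large degree and has not been optimized, so the theorem gives a saving only when $n$ is much larger than $d/\eps$. The approximation concerns the levels of the snapshot. We do not claim that the derived relations of $S$ and $F$ are close. The dimension can also be comparable to $n$, as for widely overlapping beacons on a circle. In that case Theorem~\ref{thm:pac}(a) still gives linear exposure at fixed relative tolerance, while our other upper bounds are at least quadratic.

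\paragraph{Remaining questions.}
We have not determined the optimal number of samples in Theorem~\ref{thm:pac}(b), or in part (a) outside the range of Proposition~\ref{prop:paclow}. For fixed $\eps$ and growing $d$, our lower bound construction would need many induced matchings of linear size. This is the Ruzsa--Szemer\'edi problem discussed in~\cite{BG}.

\begin{thebibliography}{99}
\bibitem{AMS} N.~Alon, A.~Moitra and B.~Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. \emph{J. Eur. Math. Soc.} 15, 2013. arXiv:1111.0253.
\bibitem{BP} K.~A. Baker and A.~F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Math. Z.} 143, 1975.
\bibitem{BG} S.~Behnezhad and A.~Ghafari. Fully dynamic matching and ordered Ruzsa--Szemer\'edi graphs. \emph{FOCS}, 2024. arXiv:2404.06069.
\bibitem{BHMZ} O.~Bousquet, S.~Hanneke, S.~Moran and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{COLT}, 2020.
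\bibitem{Bow} B.~H. Bowditch. Convex hulls in coarse median spaces. Preprint, 2018.
\bibitem{DP} R.~Dechter and J.~Pearl. Structure identification in relational data. \emph{Artificial Intelligence} 58, 1992.
\bibitem{Fio} E.~Fioravanti. Coarse-median preserving automorphisms. arXiv:2101.04415.
\bibitem{FLS} E.~Fioravanti, I.~Levcovitz and M.~Sageev. Coarse cubical rigidity. arXiv:2210.11418.
\bibitem{FLN} E.~Fischer, E.~Lehman, I.~Newman, S.~Raskhodnikova, R.~Rubinfeld and A.~Samorodnitsky. Monotonicity testing over general poset domains. \emph{STOC}, 2002.
\bibitem{GK15} D.~P. Guralnik and D.~E. Koditschek. Universal memory architectures for autonomous machines. arXiv:1502.06132.
\bibitem{GK} D.~P. Guralnik and D.~E. Koditschek. Iterated belief revision under resource constraints: logic as geometry. arXiv:1812.08313.
\bibitem{KPT} A.~Kupavskii, J.~Pach and I.~Tomon. On the size of $k$-cross-free families. arXiv:1704.02175.
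\bibitem{Lib} P.~Liberatore. Representing states in iterated belief revision. arXiv:2305.09200.
\bibitem{Tom} I.~Tomon. Cross-free families have linear size. arXiv:2603.05443.
\bibitem{Val} L.~G. Valiant. A theory of the learnable. \emph{Comm. ACM} 27, 1984.
\end{thebibliography}

\appendix

\section{Appendix: Geometry of Hulls (proofs).}

\subsection{Proof of Proposition~\ref{prop:levels}.}\label{pf:levels}
For literals $a,b$ of different queries, $G$ excludes the cell $\{a,b\}$ directly if and only if $w_{ab}=\infty$ or $w_{ab}>\max\{w_{ab^*},w_{a^*b}\}$. Since $w_a=\min\{w_{ab},w_{ab^*}\}$ and $w_b=\min\{w_{ab},w_{a^*b}\}$, the second condition is equivalent to $w_{ab}>\max\{w_a,w_b\}$. Therefore
\[
G^\circ=\{u:w_{ab}=\max\{w_a,w_b\}<\infty\text{ for all }a,b\in u\}.
\]
On $G^\circ$ we thus have $\widehat w(u)=\max_{a\in u}w_a$, and this is at most $r$ exactly when $M_r\subseteq u$.

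If $u\in\hull{S_{r_0}}$, all its cells have weight $r_0$, so $u\in G^\circ$. The set $M_{r_0}$ consists of the literals common to all worlds of $S_{r_0}$. The assertions about convexity follow because the convex subsets of $G^\circ$ are precisely the intersections of the half-spaces $\{u\in G^\circ:a\in u\}$; see \cite[Section~2.4]{GK}.\qed

\subsection{Extending Coherent Sets.}
We use the following form of the projection formula of \cite[Section~2.5]{GK}.

\begin{lemma}\label{lem:extend}
Let $v\in\hull F$ and let $A$ be $F$-coherent. Put $U=\{b:a\le_F b\text{ for some }a\in A\}$ and $U^*=\{b^*:b\in U\}$. Then $(v\smallsetminus U^*)\cup U$ is a world of $\hull F$ containing $A$.
\end{lemma}
\begin{proof}
The set $U$ is $F$-coherent, so $U\cap U^*=\varnothing$ and the set in question is a world. Cells inside $U$ or inside $v$ are witnessed. If $b\in U$ and $c\in v\smallsetminus U^*$ lay in no common world of $F$, then $b\le_F c^*$, and so $c\in U^*$, a contradiction.
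\end{proof}

\subsection{Proof of Lemma~\ref{lem:error}.}\label{pf:error}
Let $v\in\hull F$ be nearest to $u$. Put $C=u\smallsetminus v$ and $I=u\cap v$, so that $|C|=s$. Call a cell \emph{missing} if $F$ does not witness it.

Suppose $a\in C$ lies in some world of $F$. Apply Lemma~\ref{lem:extend} to $A=\{a\}$. The resulting world of $\hull F$ is at distance $s-|U\cap C|+|U^*\cap I|$ from $u$. By the choice of $v$, we have $|U^*\cap I|\ge|U\cap C|$. For every $c\in U^*\cap I$ the cell $\{a,c\}$ is missing. Hence
\begin{equation}\label{eq:degree}
\#\{c\in I:\{a,c\}\text{ is missing}\}\ \ge\ 1+\#\{b\in C\smallsetminus\{a\}:a\le_F b\}.
\end{equation}
If instead $a\in C$ lies in no world of $F$, the cell $\{a\}$ is missing.

Let $\nu$ be the number of non-transverse pairs of distinct literals $a,b\in C$. For such a pair, the cell $\{a^*,b^*\}\subseteq v$ is witnessed. So either $\{a,b\}$ is itself missing, or both literals occur in $F$ and are comparable under $\le_F$. In the second case the pair contributes to the right side of \eqref{eq:degree} for $a$ or for $b$. Adding the missing singletons in $C$, the missing pairs in $C$ and the missing pairs between $C$ and $I$ gives
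\[
\miss(u;F)\ge s+\nu.
\]
The transversality graph on $C$ has no clique of size $d+1$. By Tur\'an's theorem it has at most $(1-1/d)s^2/2$ edges. Thus $\nu\ge s^2/(2d)-s/2$, which proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:stable}.}\label{pf:stable}
Let $v\in\hull F$. Call a literal $a\in v$ \emph{$j$-deep} (in $v$, over $F$) if $v$ contains distinct literals
\[
a_1\le_F a_2\le_F\dots\le_F a_j=a.
\]
We isolate a step that will be used again in Appendix~\ref{pf:stream}.

\begin{lemma}\label{lem:deep}
Let $\varnothing\ne S\subseteq F$, let $\dim F\le d$, and let $v\in\hull F$. Suppose the set $A$ of $j$-deep literals of $v$ is $S$-coherent. Then some $y\in\hull S$ contains $A$, and every such $y$ satisfies $\Delta(v,y)\le d(j-1)$.
\end{lemma}
\begin{proof}
The existence of $y$ follows from Lemma~\ref{lem:extend}. Turn $\le_F$ into a partial order on $v\smallsetminus y$ by ordering each equivalence class linearly. This order has no chain of $j$ elements, because the top of such a chain would lie in $A\subseteq y$. By Mirsky's theorem, $v\smallsetminus y$ is a union of at most $j-1$ antichains.

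If $a,b$ are distinct members of an antichain, then $F$ witnesses $\{a,b^*\}$ and $\{a^*,b\}$. It also witnesses $\{a,b\}\subseteq v$ and $\{a^*,b^*\}\subseteq y$, since $v,y\in\hull F$. So each antichain is pairwise transverse and has at most $d$ elements.
\end{proof}

It now suffices to show, under the hypotheses of Lemma~\ref{lem:stable}, that the $j$-deep literals of any $v\in\hull F$ are $S$-coherent. Let $a,b$ be $j$-deep, possibly equal, with chains $a_1,\dots,a_j=a$ and $b_1,\dots,b_j=b$. Some $x\in F$ contains $a_1$ and $b_1$, and hence contains both chains.

Suppose $S$ does not witness $\{a,b\}$. Then it witnesses no cell $\{a_p,b_q\}$, because a world of $F$ containing that cell contains $a$ and $b$. If the chains have $i$ literals in common, the number of distinct cells $\{a_p,b_q\}$ is $j^2-\binom i2\ge j(j+1)/2$. All these cells lie in $x$, contradicting $\miss(x;S)<j(j+1)/2$.\qed

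\section{Appendix: Exposure Bounds (proofs).}

\subsection{Proof of Theorem~\ref{thm:teach}.}\label{pf:teach}
Fix a threshold $0<\theta\le n(n+1)/2$ and a linear order on $W$ along which $\kappa$ is non-decreasing. Say that $T\subseteq W$ \emph{explains} $x\in W$ if
\[
\miss(x;T_{\kappa(x)})<\theta.
\]
By the bound on $\theta$, this forces $T_{\kappa(x)}\ne\varnothing$.

The \emph{core} of a set $X\subseteq W$ is obtained by scanning $X$ in order, and keeping a world if at least $\theta$ of its cells are not witnessed by the worlds already kept. Three properties are immediate:
\begin{enumerate}
\item[(i)] the core has at most $2n^2/\theta$ elements;
\item[(ii)] the core explains every world of $X$;
\item[(iii)] deleting from $X$ worlds outside the core does not change the core.
\end{enumerate}

Put $j=\lfloor k/d\rfloor+1\le n$ and $\theta=j(j+1)/2$, and let $S$ be the core of $W$. Both $j+1$ and $2j$ are at least $1+k/d$, so
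\begin{equation}\label{eq:Q}
|S|\le\frac{2n^2}\theta=\frac{4n^2}{j(j+1)}\le Q.
\end{equation}
If $W_r=\varnothing$, then \eqref{eq:approx} is trivial. Otherwise (ii) gives $S_r\ne\varnothing$ and $\miss(x;S_r)<\theta$ for all $x\in W_r$. Lemma~\ref{lem:stable} then gives \eqref{eq:approx}, since $d(j-1)\le k$.

For $k=0$ we have $\theta=1$, and we use the standard triangular criterion. Let $x_1,\dots,x_m$ be the kept worlds, in order. Choose a cell of $x_i$ contained in no earlier $x_l$, and let $f_i$ be the indicator function of the worlds containing it. Each $f_i$ is a multilinear polynomial of degree at most $2$. Since $f_i(x_i)=1$ and $f_i(x_l)=0$ for $l<i$, these polynomials are linearly independent. Hence $m\le1+n+\binom n2$.\qed

\subsection{Proof of Proposition~\ref{prop:teachlow}.}\label{pf:teachlow}
Put $\ell=\lfloor2k/d\rfloor+1$. Then $d\ell\le n$: if $2k<d$ we have $d\ell=d$, and otherwise $d\ell\le2k+d\le4k$. Form $d$ groups, each with $L=\lfloor n/(d\ell)\rfloor\ge n/(2d\ell)$ blocks of size $\ell$. Let $W$ be the set of block worlds with at most two blocks, and let $\kappa=0$ on $W$. By Example~\ref{ex:block}, $\dim W\le d$.

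Let $v$ be one of the $L^d$ block worlds with $d$ blocks. Any cell of $v$ is witnessed by the world of $W$ supported on the blocks where that cell has a positive literal. So $v\in\hull W$, and \eqref{eq:approx} gives $y\in\hull S$ with $\Delta(v,y)\le k$. The world $y$ is a block world, and it omits at most $k/\ell<d/2$ blocks of $v$. It therefore retains at least $\lfloor d/2\rfloor+1$ of them. Any two retained blocks occur together in a world of $S$, which must be the world supported on exactly those two blocks.

Each world with two blocks arises in this way from at most $L^{d-2}$ choices of $v$. Using $d\ge2$ and $\ell\le2(d+k)/d$, we obtain
\[
|S|\ge L^2\binom{\lfloor d/2\rfloor+1}2\ge\frac{d^2L^2}9\ge\frac{n^2}{36\ell^2}\ge\frac1{144}\left(\frac{dn}{d+k}\right)^2.
\]

For the second assertion, let $\kappa(x)$ be the number of ones in $x$ if this is at most $2$, and $\infty$ otherwise. The zero vector is the only member of $W_0$. If $\kappa(x)=r\in\{1,2\}$, then $x$ is the only member of $W_r$ containing the cell of its positive literals. So \eqref{eq:approx} with $k=0$ forces $S=W$.\qed

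\subsection{Proof of Theorem~\ref{thm:pac}.}\label{pf:pac}
Fix $0<\theta\le n(n+1)/2$ and put $D=\lfloor2n^2/\theta\rfloor\ge1$. Let $V$ be the set of worlds explained by $S$. We claim that
\begin{equation}\label{eq:claim}
m\ge\frac{5D+2\ln(1/\delta)}\eta\quad\Longrightarrow\quad\Pr[\mu(V)\ge1-\eta]\ge1-\delta.
\end{equation}
The argument for this claim is that of~\cite{BHMZ}. Put $b=\lceil(\ln4+D^{-1}\ln(1/\delta))/\eta\rceil$, so that $2Db\le m$. Split the first $2Db$ samples into $2D$ batches of size $b$.

For a set $I$ of $D$ batches, let $V_I$ be the set of worlds explained by the core of those batches. Let $E_I$ be the event that $\mu(V_I)<1-\eta$ and yet all $Db$ samples in the other batches lie in $V_I$. By independence, $\Pr[E_I]\le e^{-\eta Db}\le4^{-D}\delta$. There are at most $4^D$ choices of $I$, so with probability at least $1-\delta$ no $E_I$ occurs.

By (i), the core $T$ of all $2Db$ samples is contained in some set $I$ of $D$ batches. By (iii), $T$ is also the core of those batches. By (ii), all $2Db$ samples lie in $V_I$. So if $E_I$ does not occur, then $\mu(V_I)\ge1-\eta$. Since $T\subseteq S$, we have $V_I\subseteq V$. This proves \eqref{eq:claim}.

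For (a), take $\theta=(k+1)(k+1+d)/(2d)$. This is at most $n(n+1)/2$, and $D\le P$. If $x\in V$, then $S_{\kappa(x)}\ne\varnothing$. By Lemma~\ref{lem:error}, the distance $s$ from $x$ to $\hull{S_{\kappa(x)}}$ satisfies $s(s+d)<(k+1)(k+1+d)$. Hence $s\le k$.

For (b), take $\theta$ as in \eqref{eq:Q}, so that $D\le Q$. We have $S\subseteq V$. Whenever $V_r\ne\varnothing$, Lemma~\ref{lem:stable} applies to $S_r\subseteq V_r$ and gives the conclusion.\qed

\subsection{Proof of Proposition~\ref{prop:paclow}.}\label{pf:paclow}
We use the following consequence of \cite[Theorem~2.6]{AMS}, obtained by adding isolated vertices to the graphs constructed there.
\begin{quote}
For each $\beta>0$ there is $c_1>0$ such that, for all large $M$, some graph on $M$ vertices has at least $c_1M^2$ edges, and its edge set is partitioned into at most $M^{1+\beta}$ induced matchings.
\end{quote}
We take $\beta=\gamma/4$. All constants below depend only on $\gamma$, and $C\ge34$ is sufficiently large.

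\paragraph{A separated family.}
Put
\[
h=\min\{d,k+1\},\quad g=\lceil h/8\rceil,\quad\ell=\lceil16(k+1)/g\rceil,\quad M=\lfloor n/\ell\rfloor.
\]
Since $g\le h\le k+1$, we have $\ell\le17(k+1)/g\le n$, and
\[
M\ge\frac{gn}{34(k+1)}\ge\frac C{34}\,g^{1+\gamma}.
\]
In particular $M$ is large, and $g\le M^{1/(1+\gamma)}\le M^{1-\gamma/2}$.

Cut the induced matchings of the graph into \emph{pieces} of exactly $g$ edges, ignoring the remainders. The remainders contain at most $gM^{1+\beta}\le M^{2-\gamma/4}$ edges, so there are at least $c_1M^2/(2g)$ pieces.

Colour the vertices independently and uniformly with $d$ colours. Call an edge of a piece \emph{good} if each of its endpoints has a colour used by no other vertex of that piece. An edge fails to be good with probability at most
\[
\frac{4g-3}d\le\frac{d+1}{2d}\le\frac34.
\]
Fix a colouring in which at least a quarter of the edges of the pieces are good. Then at least an eighth of the pieces have at least $g/8$ good edges. Let $D$ be the number of such pieces. Since $g\ge h/8$ and $P\le4hn^2/(k+1)^2$,
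\[
D\ge\frac{c_1M^2}{16g}\ge c_2\,\frac{hn^2}{(k+1)^2}\ge\frac{c_2P}4
\]
for some $c_2>0$. For large $C$ we also have $D\ge8$.

Replace each vertex by a block of $\ell$ coordinates, and group the blocks by colour. For the $i$-th of the $D$ pieces, let $x_i$ be the world supported on the endpoints of its good edges. It is a block world. Put $X=\{x_1,\dots,x_D\}$ and $W^i=\{0\}\cup(X\smallsetminus\{x_i\})$, so that $\dim W^i\le d$.

The pieces are edge-disjoint induced matchings. Hence no world of $W^i$ contains both end blocks of a good edge of the $i$-th piece. Every world of $\hull{W^i}$ is a block world, and it must omit an end block of each such edge. Therefore
\begin{equation}\label{eq:far}
\Delta(x_i,y)\ge\ell g/8>2k\qquad\text{for all }y\in\hull{W^i}.
\end{equation}

\paragraph{The learner's task.}
Choose $i$ uniformly and let $W=W^i$. Let $\mu$ spread mass $8\eta$ evenly over $X\smallsetminus\{x_i\}$ and give the remaining mass to $0$. For an output $Y$, put $Z=X\smallsetminus N_k(Y)$. If \eqref{eq:task} holds, then $x_i\in Z$ by \eqref{eq:far}, and $|Z|\le1+(D-1)/8\le D/4$.

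Suppose $m\le D/(64\eta)$. The expected number of samples in $X$ is at most $D/8$. So with probability at least $3/4$, at least $D/2$ members of $X$ are unseen. Given the samples and the learner's random choices, $x_i$ is uniform among the unseen members. On that event it therefore lies in a prescribed set of size at most $D/4$ with probability at most $1/2$. The learner succeeds with probability at most $\frac14+\frac34\cdot\frac12<\frac23$. Thus $m>D/(64\eta)$, as required.\qed

\section{Appendix: Maintaining a Snapshot (proofs).}

\subsection{Proof of Proposition~\ref{prop:update}.}\label{pf:update}
The first observation is handled during initialization. Let $S\ne\varnothing$ be the set observed so far. We have $a\le_S b$ exactly when $w_{ab^*}=\infty$. Besides the weights, store a world $o\in S$ of least rank and the numbers $g(a)=\#\{b:a\le_S b\}$. These numbers can be corrected in constant time per changed weight.

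Let $u$ be the new observation. If $\kappa(u)<\kappa(o)$, every cell of $u$ changes weight. We update these directly and replace $o$ by $u$. Otherwise only cells meeting $C=u\smallsetminus o$ can change. Two $\le_S$-incomparable literals $a,b\in C$ are transverse over $W$, because $u$ witnesses $\{a,b\}$ and $o$ witnesses $\{a^*,b^*\}$. So antichains in $C$ have at most $d$ elements.

Sort $C$ by increasing $g$, using counting sort, and build a forest in that order. When $a$ is processed, every current root $b$ with $a\le_S b$ becomes a child of $a$, and $a$ becomes a root. The roots always form an antichain. Indeed, if an earlier root $b$ satisfies $b\le_S a$, then $g(b)\le g(a)$ forces the two forward closures to coincide, so $a\le_S b$ and $b$ becomes a child. Thus there are at most $d$ roots at any time, each node has at most $d$ children, and the construction takes time $O(dn)$.

Fix $c\in u$. If $a\le_S b$, then $w_{ac}\ge w_{bc}$. So the set of $a\in C$ with $w_{ac}>\kappa(u)$ is closed under taking parents. If it has $e_c$ elements, a search from the roots finds it in time $O(d(1+e_c))$. We collect these cells for all $c$ and then change their weights. Since $\sum_ce_c\le2e$, the total time is $O(d(n+e))$.

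Finally, the $t$-th observation changes the weight of a given cell only if it is the unique one of least rank among those of the first $t$ observations that contain the cell. For independent, identically distributed observations this has probability at most $1/t$, by symmetry. Hence $\mathbb E[e]\le2n^2/t$.\qed

\subsection{Proof of Theorem~\ref{thm:stream}.}\label{pf:stream}
Call two literals \emph{equivalent over $X$} if they lie in the same worlds of $X$. Each world of $\hull X$ is forward-closed, and so is a union of equivalence classes. The next lemma is a crude form of Lomonosov's bound~\cite{KPT}.

\begin{lemma}\label{lem:classes}
If $X$ consists of $m\ge1$ worlds and $\dim X\le d$, there are at most $2dm^2$ classes of literals over $X$.
\end{lemma}
\begin{proof}
Fix $o\in X$. Classes come in complementary pairs, so it suffices to count the distinct sets $X(a)=\{x\in X:a\in x\}$ with $a\notin o$. Two distinct such sets of equal size with a common member belong to transverse literals: neither set contains the other, and both omit $o$. For each of the $m-1$ positive sizes and each of the $m-1$ worlds other than $o$, at most $d$ sets of that size therefore contain that world. Including the empty set, there are at most $1+d(m-1)^2\le dm^2$ sets.
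\end{proof}

\paragraph{The algorithm.}
Put
\[
j=\left\lfloor\frac{\eps n}{2d^2}\right\rfloor+1\le n,\qquad\theta=\frac{j(j+1)}2,\qquad h=d(j-1).
\]
The algorithm keeps a set $B$ of worlds and a list of \emph{records} $(x,x',\kappa(x))$ in order of arrival. Both are initially empty. It processes an observation $u$ in two steps.

\begin{enumerate}
\item \emph{Rounding.} If $\miss(u;B)\ge\theta$, add $u$ to $B$ and set $u'=u$. Otherwise $B\ne\varnothing$, and the proof of Lemma~\ref{lem:stable}, applied to $B\subseteq B\cup\{u\}$, shows that the $j$-deep literals of $u$ over $B\cup\{u\}$ are $B$-coherent. Extend them to a world $u'\in\hull B$ by Lemma~\ref{lem:extend}, starting from any member of $B$.
\item \emph{Selection.} Append the record $(u,u',\kappa(u))$. Among the records whose rounding $x'$ contains a given cell, call the earliest one of least rank the \emph{champion} of that cell. Discard every record that is the champion of no cell.
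\end{enumerate}

Let $S$ consist of the first components of the retained records. By Lemma~\ref{lem:deep}, every record ever created satisfies
\begin{equation}\label{eq:round}
\Delta(x,x')\le h\qquad\text{and}\qquad x'\in\hull B\subseteq\hull W.
\end{equation}
The second statement remains true because $B$ only grows. When a record is appended, the champion of a cell either stays the same or becomes the new record. By induction, each champion is therefore the champion among \emph{all} records ever created.

\paragraph{Accuracy.}
Since $S\subseteq F$, we have $\hull{S_r}\subseteq\hull{F_r}$. Suppose $F_r\ne\varnothing$. For $x\in F_r$, the champion of any cell of a rounding $x'$ has rank at most $r$, so $S_r\ne\varnothing$.

Let $v\in\hull{F_r}$, and let $a,b$ be $(2h+1)$-deep in $v$ over $W$, with chains
\[
a_0\le_W\dots\le_W a_{2h}=a,\qquad b_0\le_W\dots\le_W b_{2h}=b.
\]
Some $x\in F_r$ contains $a_0$ and $b_0$, and hence both chains. By \eqref{eq:round}, its rounding $x'$ contains one of the $h+1$ literals $a_0,\dots,a_h$. Being forward-closed, $x'$ contains $a_h$. Likewise it contains $b_h$.

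The cell $\{a_h,b_h\}$ thus has a champion $(z,z',\kappa(z))$, and $\kappa(z)\le\kappa(x)\le r$. The world $z'$ is forward-closed, so it contains the $h+1$ literals $a_h,\dots,a_{2h}$. By \eqref{eq:round}, $z$ contains one of them, and hence contains $a$. Likewise $b\in z$.

We have shown that the $(2h+1)$-deep literals of $v$ are $S_r$-coherent. Lemma~\ref{lem:deep}, applied to $S_r\subseteq W$, places $v$ within distance $2dh=2d^2(j-1)\le\eps n$ of $\hull{S_r}$.

\paragraph{Memory.}
Each addition to $B$ witnesses at least $\theta$ new cells, so
\[
|B|\le2n^2/\theta\le4n^2/j^2\le16d^4/\eps^2.
\]
By \eqref{eq:round}, all roundings are unions of classes over the current $B$. The champion of a cell therefore depends only on the classes of its literals. By Lemma~\ref{lem:classes}, at most $(2d|B|^2)^2$ records are retained.

Let $X$ consist of all worlds currently held: those of $B$, both worlds of each record, and the observation being processed. Then $|X|\le\poly(d/\eps)$. Also $X\subseteq\hull W$, so $\dim X\le d$. By Lemma~\ref{lem:classes} again, there are $\poly(d/\eps)$ classes over $X$.

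We do not store the worlds of $X$ as vectors. For each literal we store the name of its class, at a total cost of $O(n\log(d/\eps))$ bits. A table of $\poly(d/\eps)$ words records the size and complement of each class, the classes contained in each world, and the ranks of the records.

\paragraph{Time.}
When $u$ arrives, one pass over the literals splits each class according to membership in $u$ and recomputes the sizes. Both steps of the algorithm can then be carried out on the table in time $\poly(d/\eps)$:
\begin{itemize}
\item Whether $B$ witnesses a cell depends only on the classes of its literals, so $\miss(u;B)$ is determined by the table.
\item The $j$-deep literals of $u$ form a union of classes over $B\cup\{u\}$. They are found by computing heaviest chains among the classes contained in $u$, with each class weighted by its size.
\item The formula of Lemma~\ref{lem:extend} involves only unions of classes.
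\item Champions are determined separately for each pair of classes.
\end{itemize}
After records are discarded, classes that have become equivalent are merged, and a second pass renames the classes of the literals.

For inference, note that the weights of $S$ depend only on classes. This gives $\widehat w(u)$ and $M_r$ within the stated time. Distinct literals of one class imply each other in the derived relation, and whether some implication leads from one class to another, or declares a class false, can be read from the table. To compute a forward closure, mark the classes meeting the given set, search the graph of classes, and output the literals of the classes reached.\qed

\subsection{Proof of Proposition~\ref{prop:memlow}.}\label{pf:memlow}
Logarithms are to base $2$, and $H$ is the binary entropy function. Put $L=\lfloor1/(4H(2\eps))\rfloor$. Since $H(2\eps)=O(\eps\log(1/\eps))$, we may choose $\eps_0<1/4$ so that $L\ge4\eps^{-1/2}$ for all $\eps\le\eps_0$.

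A labelling $\lambda:\{1,\dots,n\}\to\{0,\dots,d-1\}\times\{1,\dots,L\}$ defines $d$ groups of $L$ possibly empty blocks. Let $W_\lambda$ be its set of block worlds. Then $\hull{W_\lambda}=W_\lambda$, $\dim W_\lambda\le d$ and $|W_\lambda|\le(L+1)^d$.

The labelling is determined by a list of $t=L(1+\lceil\log d\rceil)$ members of $W_\lambda$. For each $l\le L$, list the union of the blocks $(i,l)$ over all $i$. Then, for each binary digit position, list the union of those blocks $(i,l)$ for which that digit of $i$ is $1$.

Suppose reading $W_\lambda$ and reading $W_{\lambda'}$ lead to the same memory state. These sets are then within Hausdorff distance $2\eps n$, so every world on the list of $\lambda'$ lies in $N_{2\eps n}(W_\lambda)$. That neighbourhood has at most $(L+1)^d2^{H(2\eps)n}$ elements. Consequently at most $\bigl((L+1)^d2^{H(2\eps)n}\bigr)^t$ of the $(dL)^n$ labellings share a state.

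Since $tH(2\eps)\le(2+\log d)/4$, the logarithm of the number of states is at least
\begin{align*}
&n\log(dL)-\frac n4(2+\log d)-td\log(L+1)\\
&\qquad\ge n\left(\frac34\log d+\frac12\log\frac1\eps+\frac32\right)-td\log(L+1).
\end{align*}
The last term does not depend on $n$. For large $n$ the expression therefore exceeds $\frac12n\log(d/\eps)+1$, which proves the proposition.\qed

\end{document}
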